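# The Optimal Order of Convergence of Reduced Hessian Methods with Second Order Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

SQP methods that know the Hessian of the Lagrangian only on the tangent space of the constraints are usually credited with two-step superlinear convergence. We determine how fast such methods can be when the data are three times continuously differentiable and each iteration evaluates derivatives at one point and function values at $r$ further points. The best order that can be guaranteed in all dimensions is $\rho_r=\min\{2,\sqrt{r+2}\}$.

A slightly shortened SQP step followed by $r$ second order corrections converges locally with one-step Q-order at least $\rho_r$. This requires a unique multiplier, the strong second order sufficient condition, and a reduced Hessian error of the order of the distance to the solution. Strict complementarity is not needed, and for $r\ge1$ the steps are accepted by a filter line search. Conversely, no deterministic method using the same information can guarantee a higher R-order, apart from a term which, for fixed $r$, is exponentially small in the lesser of the numbers of active constraints and degrees of freedom. Problems that defeat a given method occur arbitrarily close to every nondegenerate problem.

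**Keywords** nonlinear programming, reduced Hessian, second order correction, order of convergence, lower bound, filter, SQP.

## 1 Introduction

The subject of this paper is the speed with which a local solution of the Nonlinear Programming (NLP) problem

$$P\begin{cases}\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)\\ \text{subject to} & c_i(x)\le0,\quad i=1,\dots,m,\end{cases}$$

can be computed when the only second order information is the *reduced Hessian*. This is the Hessian of the Lagrangian, projected on both sides onto the tangent space of the strongly active constraints.

Chin [7] proposed a filter line search method of Sequential Quadratic Programming (SQP) type for this setting. Its second order correction (SOC) steps aim slightly inside the feasible region, as in Panier and Tits [18], so that no filter entry can block them. The goal in [7] is two-step superlinear convergence without strict complementarity. The corrections serve only to get steps accepted, and the rate analysis argues that they do no harm. We ask whether they can improve the rate, and what the best rate is.

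The two-step rate goes back to Powell [19] and was developed by Coleman and Conn [8] and Nocedal and Overton [16]. Byrd [5] and Yuan [23] gave examples on which the standard iterations are not one-step superlinear. Byrd [6] and Gilbert [13] obtained one-step superlinear convergence for the intermediate points of the Coleman–Conn method, which uses an extra constraint evaluation. Biegler, Nocedal and Schmid [2] obtained it by approximating the missing cross term of the Hessian. The cross term is also known to be harmless if the iterates happen to approach the solution tangentially (see Boggs and Tolle [3]) or are kept exactly on the constraint manifold (Gabay [12]). For the local theory of other filter methods, see Ulbrich [20] and Wächter and Biegler [21].

These results concern particular iterations, and we are not aware of an earlier determination of what reduced Hessians permit in general. Suppose that an iteration evaluates first derivatives and a reduced Hessian at one point, and function values at $r$ further points. The governing number turns out to be

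$$\rho_r=\min\{2,\sqrt{r+2}\},\qquad\text{so that}\qquad \rho_0=\sqrt2,\quad \rho_1=\sqrt3,\quad \rho_2=\rho_3=\dots=2 .$$

For $C^3$ data we prove the following.

* **The order $\rho_r$ is attained as a one-step Q-order** (Theorem 1). We assume a unique multiplier, the strong second order condition, and a reduced Hessian error of the order of the distance to the solution. In particular, a slight shortening of the step removes the irregular convergence of [5, 23] with no extra evaluation. For $r\ge1$ our filter algorithm accepts these steps near the solution.
* **Powell's two-step rate can be made one-step** (Theorem 2). Under the same conditions on the solution, suppose only that the reduced Hessian is asymptotically exact along the steps. With a random shortening, iterates that converge to the solution almost surely do so Q-superlinearly.
* **The order $\rho_r$ is optimal** (Theorem 3). No deterministic method, even with unlimited memory, guarantees an R-order above $\rho_r+2^{4-K}$ when the numbers of active constraints and of degrees of freedom both exceed $2(r+2)(K+1)$.

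For $r\ge2$ the last bound also holds for methods that are given all second derivatives at their iterates. In large dimensions, therefore, two constraint evaluations buy as much order as the whole of the missing curvature.

The study of maximal order goes back to Brent, Winograd and Wolfe [4] and Woźniakowski [22]. Our lower bound uses the resisting oracle idea of Nemirovsky and Yudin [15], which Arjevani, Shamir and Shiff [1] applied to unconstrained second order methods.

We borrow ideas from [7] but none of its results. Its Lemma 4 asserts that the subproblems eventually identify all active constraints. This can fail without strict complementarity, for instance when minimizing $x^2+x^4$ over $x\ge0$ (see Nurkanović [17]).

Section 2 describes the algorithm, Section 3 proves its rates, and Section 4 proves the lower bound.

We write $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, and its derivatives are taken with respect to $x$. The columns of $\nabla c(x)$ are the constraint gradients, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. A solution is denoted by $x^\infty$, and $e_k=x_k-x^\infty$. A sequence $e_k\to0$ has *Q-order at least $\rho$* if $\|e_{k+1}\|=O(\|e_k\|^q)$ for every $q\in(1,\rho)$. It has *R-order at least $\rho$* if, for every such $q$, $\|e_k\|\le\exp(-q^k)$ for large $k$. The first property implies the second. The letter $C$ denotes positive constants that may change from line to line.

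## 2 The Filter Line Search Algorithm

Fix an integer $r\ge0$ and write $\rho=\rho_r$. In this section $f$ and $c$ are twice continuously differentiable. At the iterate $x_k$ we solve

$$QP(x_k)\begin{cases}\underset{d\in\mathbb R^n}{\text{minimize}} & \nabla f(x_k)^Td+\tfrac12d^TW_kd\\ \text{subject to} & c(x_k)+\nabla c(x_k)^Td\le0,\end{cases}$$

where $W_k$ is symmetric with eigenvalues in a fixed interval $[1/M,M]$. If the subproblem is compatible, its solution $d_k$ and a multiplier $\lambda_k\ge0$ satisfy

$$\nabla\mathcal L(x_k,\lambda_k)+W_kd_k=0,\qquad \lambda_k^T\big(c(x_k)+\nabla c(x_k)^Td_k\big)=0. \tag{2.1}$$

The linear reduction in $f$ is therefore

$$\Delta l_k=-\nabla f(x_k)^Td_k=d_k^TW_kd_k-\lambda_k^Tc(x_k). \tag{2.2}$$

If $d_k=0$ then $x_k$ is a Karush–Kuhn–Tucker (KKT) point. Otherwise put

$$\delta_k=\|d_k\|,\qquad \Lambda_k=1+|\log\delta_k|,\qquad \omega_k=\delta_k^{r+2}\Lambda_k,\qquad J_k=\{i:\lambda_k^{(i)}>\delta_k^{1/2}\},$$

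and define the shortening factor

$$\theta_k=\min\{1,\ \delta_k^{\rho-1}\Lambda_k\}. \tag{2.3}$$

The margin $\omega_k$ takes the place of the term $\|d_k\|^\nu$ in [7]. The threshold defining $J_k$ is of the kind introduced by Facchinei, Fischer and Kanzow [9].

For a point $y$, let $F_k(y)$ be the polyhedron of all $u$ such that

$$c_i(y)+\nabla c_i(x_k)^T(u-y)\ \begin{cases}=-\omega_k,& i\in J_k,\\ \le-\omega_k,& i\notin J_k.\end{cases}$$

Set $y_0=x_k$, and let $y_1$ be the point of $F_k(y_0)$ nearest to $x_k+(1-\theta_k)d_k$. For $j=1,\dots,r$, let $y_{j+1}$ be the point of $F_k(y_j)$ nearest to $y_j$. If these polyhedra are nonempty, the *corrected point* is

$$\hat x_k=y_{r+1}.$$

Computing it needs the $r$ values $c(y_1),\dots,c(y_r)$ and no new derivatives. We call $x_{k+1}=\hat x_k$ the *local iteration*.

We globalize it with the filter of Fletcher and Leyffer [10], in the slanting form of [11]. Let $h(x)=\sum_i\max\{0,c_i(x)\}$, $h_k=h(x_k)$ and $f_k=f(x_k)$. Choose

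$$\beta,\gamma,\alpha_{\min}\in(0,1),\qquad \sigma\in(0,\tfrac12),\qquad \frac1{2(1-\sigma)}<\kappa<1 .$$

**Definition 2.1** A point $x$ is *acceptable* to a list of pairs $(h_j,f_j)$, called the filter, if for every pair either $h(x)\le\beta h_j$ or $f(x)\le f_j-\gamma h(x)$.

**Definition 2.2** Iteration $k$ is of *f-type* if $QP(x_k)$ is compatible and

$$\Delta l_k\ge\max\{\kappa\,d_k^TW_kd_k,\ h_k\}. \tag{2.4}$$

Otherwise it is of *h-type*. A point $x$ *passes with step size $\alpha$* if it is acceptable and, in an f-type iteration, also satisfies $f(x)\le f_k-\sigma\alpha\Delta l_k$.

**Filter Line Search SQP Algorithm**

Start from $x_0$ with an empty filter. Iteration $k$ ends as soon as $x_{k+1}$ is defined.

**Step 1** If $QP(x_k)$ is incompatible, add $(h_k,f_k)$ to the filter and go to Step 5. Otherwise solve it, and stop if $d_k=0$.

**Step 2** If the iteration is of h-type, add $(h_k,f_k)$ to the filter.

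**Step 3** If $\hat x_k$ exists and passes with step size $1$, set $x_{k+1}=\hat x_k$.

**Step 4** Try $\alpha=1,\frac12,\frac14,\dots$, and set $x_{k+1}=x_k+\alpha d_k$ for the first $\alpha$ with which this point passes. In an h-type iteration, go to Step 5 once $\alpha<\alpha_{\min}$.

**Step 5** Use a feasibility restoration phase to find an acceptable point $x_{k+1}$.

In contrast to [7], the corrected point is tried first, because it now determines the rate. The usual global convergence property is retained, by an argument patterned on [11].

**Proposition 1** *Step 4 is always finite. If the restoration phase succeeds whenever it is called and the algorithm generates a bounded infinite sequence, then some accumulation point is feasible and either is a KKT point or violates the Mangasarian–Fromovitz constraint qualification (MFCQ).*

**Proof** By (2.2), an iteration at a feasible point is of f-type. Hence the minimum $\tau$ of $1$ and the values $h_j$ in the filter is positive. In an f-type iteration, for $\alpha\delta_k\le1$,

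$$f(x_k+\alpha d_k)\le f_k-\alpha\Delta l_k+C\alpha^2\delta_k^2,\qquad h(x_k+\alpha d_k)\le(1-\alpha)h_k+C\alpha^2\delta_k^2 ,$$

where $C$ is uniform for bounded $x_k$. Also $\Delta l_k\ge\kappa\delta_k^2/M$. So there is $\bar\alpha>0$, depending on $C$ and $\tau$, such that every $\alpha\le\bar\alpha\min\{1,\delta_k^{-2}\}$ gives the required reduction in $f$, together with

$$h(x_k+\alpha d_k)\le(1-\alpha)h_k+\alpha\beta\tau\le\max\{h_k,\beta\tau\}.$$

Since $x_k$ is acceptable, this point passes. Thus Step 4 is finite.

Near a feasible point satisfying MFCQ, some fixed $p$ satisfies $c(x)+\nabla c(x)^Tp\le-\mathbf 1/C$. There the subproblems are compatible and $d_k$ is bounded. Multiplying the first equation of (2.1) by $p-d_k$ shows that $\lambda_k$ is bounded as well. Such a point is therefore a KKT point if it is the limit of a subsequence on which $d_k\to0$.

*Case 1: there are finitely many h-type iterations.* Then $\tau$ is eventually constant, and the bound on the step size gives $f_k-f_{k+1}\ge\min\{1,\Delta l_k\}/C$. Hence $\Delta l_k\to0$, and (2.4) gives $h_k\to0$ and $d_k\to0$.

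*Case 2: there are infinitely many.* If $j<k$ are of h-type and $h_j,h_k\in(\beta a,a]$, then $f_k\le f_j-\gamma\beta a$. Each such interval thus contains $h_k$ for only finitely many h-type indices, so $h_k\to0$ along them. Take a convergent h-type subsequence, and suppose MFCQ holds at its limit. By (2.2), $\Delta l_k\ge d_k^TW_kd_k-Ch_k$. The failure of (2.4) then gives $\delta_k^2\le Ch_k\to0$.

q.e.d

## 3 Local Convergence

Let $(x^\infty,\lambda^\infty)$ be a KKT pair, and put

$$J=\{i:\lambda_i^\infty>0\},\qquad Z=\{i\notin J:c_i(x^\infty)=0\},\qquad H=\nabla^2\mathcal L(x^\infty,\lambda^\infty).$$

The set $Z$ may be nonempty. Let $\Pi$ and $\Pi_k$ be the orthogonal projectors onto the null spaces of $\nabla c_J(x^\infty)^T$ and $\nabla c_J(x_k)^T$.

**Standard Assumptions**

**(A1)** The functions $f$ and $c$ are of class $C^3$ near $x^\infty$.

**(A2)** The vectors $\nabla c_i(x^\infty)$, $i\in J$, are linearly independent, and some $\bar s$ in the range of $\Pi$ satisfies $\nabla c_i(x^\infty)^T\bar s<0$ for all $i\in Z$.

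**(A3)** The matrix $H$ is positive definite on the range of $\Pi$.

**(A4)** The eigenvalues of $W_k$ lie in $[1/M,M]$.

**Remark** Assumption (A2) is the strict Mangasarian–Fromovitz condition, which is equivalent to uniqueness of $\lambda^\infty$ (Kyparisis [14]). Assumption (A3) is the strong second order sufficient condition.

For $g\in\mathbb R^m$ define the sublinear function

$$[g]=\sum_{i\in J}|g_i|+\sum_{i\notin J}\max\{0,g_i\}.$$

We measure the normal error of the iterate and the error of the reduced Hessian by

$$v_k=[c(x_k)],\qquad \epsilon_k=\|\Pi(W_k-H)\Pi d_k\|/\delta_k .$$

Assumption (A2) has the following consequence. For $x_k$ near $x^\infty$ and $g$ near $c(x^\infty)$, there is $p$ with

$$[g+\nabla c(x_k)^Tp]=0,\qquad \|p\|\le C[g]. \tag{3.1}$$

To obtain it, take the least norm solution of the equations indexed by $J$, and add $C[g]\,\Pi_k\bar s$ to satisfy the inequalities indexed by $Z$. The remaining components stay negative.

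The first lemma shows that the unknown blocks of the Hessian affect the QP step, to first order, only through $v_k$.

**Lemma 1** *Under the standard assumptions, let $x_k\ne x^\infty$ be sufficiently near $x^\infty$. Then $QP(x_k)$ is compatible, $J_k=J$, and*

$$\|e_k\|/C\le\delta_k\le C\|e_k\|,\qquad v_k+\|\lambda_k-\lambda^\infty\|\le C\delta_k, \tag{3.2}$$

$$\|e_k+d_k\|\le C(v_k+\delta_k^2+\epsilon_k\delta_k). \tag{3.3}$$

**Proof** We drop the index $k$, except on $\Pi_k$, and evaluate functions at $x_k$. By (3.1) the subproblem has a feasible point $p=O(\|e\|)$ at which the constraints in $J$ are active. Hence $(\lambda^\infty)^T\nabla c^T(p-d)\ge0$. Since $\nabla\mathcal L(x,\lambda^\infty)=O(\|e\|)$, optimality of $d$ gives

$$\tfrac12d^TWd\le\nabla f^T(p-d)+\tfrac12p^TWp\le C\|e\|(\|e\|+\|d\|).$$

Thus $d=O(\|e\|)$. In particular $\mu=\lambda-\lambda^\infty$ vanishes outside $J\cup Z$, and $\mu_Z\ge0$.

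Put $u=e+d$. Expanding (2.1) gives

$$Hu+(W-H)d+\nabla c\,\mu=O(\|e\|^2). \tag{3.4}$$

The inner product with $\Pi_k\bar s$ shows that $\mu_Z=O(\|e\|)$. Linear independence then gives $\mu_J=O(\|e\|)$, so $\lambda_J>0$. The vector $b=c+\nabla c^Td$ therefore satisfies $b_J=0$, and $\mu_ib_i=0$ for $i\in Z$. By Taylor's theorem,

$$b_i=\nabla c_i^Tu+O(\|e\|^2),\qquad i\in J\cup Z. \tag{3.5}$$

Consequently

$$(I-\Pi_k)u=O(\|e\|^2),\qquad (I-\Pi_k)d=O(v). \tag{3.6}$$

Let $\xi=v+\|e\|^2+\|\Pi(W-H)\Pi d\|$. Apply $\Pi_k$ to (3.4), and use (3.6) and $\Pi_k-\Pi=O(\|e\|)$, to obtain

$$\Pi_kHu+\Pi_k\nabla c_Z\,\mu_Z=O(\xi). \tag{3.7}$$

The inner product of (3.7) with $\bar s$ gives $\mu_Z=O(\|u\|+\xi)$. By (3.5), (3.6) and complementarity,

$$u^T\Pi_k\nabla c_Z\,\mu_Z=O(\|\mu_Z\|\,\|e\|^2).$$

The inner product of (3.7) with $u$, together with (A3) and (3.6), now yields $\|u\|^2\le C\xi(\|u\|+\xi)$. Hence $\|u\|\le C\xi$.

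Since $[b]=0$, we have $v=O(\delta)$. So $\|e\|\le\|u\|+\delta\le C(\delta+\|e\|^2)$, which gives $\|e\|=O(\delta)$. This proves (3.2) and (3.3). The multiplier estimate implies $J_k=J$.

q.e.d

**Remark** Lemma 1 applies in particular to the matrix $I$. A preliminary subproblem with this matrix thus provides $J$ and a multiplier estimate $\bar\lambda_k=\lambda^\infty+O(\|e_k\|)$, without any new evaluation. Near $x^\infty$, the choice

$$W_k=\Pi_k\nabla^2\mathcal L(x_k,\bar\lambda_k)\Pi_k+I-\Pi_k \tag{3.8}$$

satisfies (A4) for a suitable $M$ and has $\epsilon_k=O(\|e_k\|)$.

Next we show that each correction gains one power of $\delta_k$ in the normal error.

**Lemma 2** *Under the standard assumptions, let $x_k\ne x^\infty$ be sufficiently near $x^\infty$, and let $\theta_k$ be any number in $[0,1]$. Then $\hat x_k$ exists, and*

$$c(\hat x_k)<0,\qquad [c(\hat x_k)]\le C\omega_k, \tag{3.9}$$

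$$\hat x_k=x_k+(1-\theta_k)d_k+O(\theta_kv_k+\omega_k+\delta_k^2). \tag{3.10}$$

**Proof** We again drop $k$. With $b$ as in Lemma 1, the linearized constraints at $x+(1-\theta)d$ have the value $\theta c(x)+(1-\theta)b$, and $[b]=0$. By (3.1), $y_1$ exists and lies within $C(\theta v+\omega)$ of this point. In particular $\|y_1-y_0\|=O(\delta)$.

Suppose that $y_1,\dots,y_j$ exist and that $\|y_i-y_{i-1}\|=O(\delta^i)$ for $i\le j$. Since $y_j\in F_k(y_{j-1})$,

$$[c(y_j)+\omega\mathbf 1]\le C\big\|c(y_j)-c(y_{j-1})-\nabla c(x)^T(y_j-y_{j-1})\big\|=O(\delta^{j+1}).$$

If $j\le r$, then (3.1) shows that $y_{j+1}$ exists and $\|y_{j+1}-y_j\|=O(\delta^{j+1})$. This proves (3.10). For $j=r+1$ we obtain $[c(\hat x)+\omega\mathbf 1]=O(\omega/\Lambda)$. Since $\Lambda\to\infty$ as $\delta\to0$, (3.9) follows.

q.e.d

One correction is enough to exclude the Maratos effect.

**Lemma 3** *Under the standard assumptions, let $r\ge1$. If $\|e_k\|>0$, $\theta_k$ and $\epsilon_k$ are sufficiently small, then Step 3 accepts $\hat x_k$, whatever the contents of the filter.*

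**Proof** By (3.9), $h(\hat x)=0$, so $\hat x$ is acceptable. It remains to check the reduction in $f$ in an f-type iteration. Below, $o(\cdot)$ refers to the limit in which $\|e\|$, $\theta$ and $\epsilon$ tend to zero.

By (3.10), $\hat x-x=d+o(\delta)$. For $i\in J$ we have $c_i(\hat x)=O(\omega)=o(\delta^2)$. If $i\notin J$ and $\lambda^{(i)}>0$, then $\lambda^{(i)}=O(\delta)$ and $b_i=0$, so $c_i(\hat x)=o(\delta)$. Hence $\lambda^Tc(\hat x)=o(\delta^2)$. Using (2.1) and (2.2),

$$\begin{aligned}f(\hat x)-f(x)&=\mathcal L(\hat x,\lambda)-\mathcal L(x,\lambda)+\lambda^Tc(x)+o(\delta^2)\\&=-\Delta l+\tfrac12d^THd+o(\delta^2).\end{aligned}$$

By (3.6), $d^THd=d^TWd+O(\delta v)+o(\delta^2)$.

From (2.2) and (2.4) we have $-\lambda^Tc(x)\le\Delta l$, $h(x)\le\Delta l$ and $\delta^2=O(\Delta l)$. The multipliers in $J$ are bounded away from zero, so $v=O(\Delta l)$. Therefore

$$f(\hat x)-f(x)\le-\Big(1-\frac1{2\kappa}\Big)\Delta l+o(\Delta l)\le-\sigma\Delta l,$$

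by the choice of $\kappa$.

q.e.d

We can now prove the rate. A step can be poor only if $v_k$ is large relative to $\|e_k\|$, and this happens only if the preceding step reduced the error unusually far. The shortening leaves just enough tangential error to prevent that.

**Theorem 1** *Under the standard assumptions, suppose that $\epsilon_k\le M\|e_k\|$ whenever $x_k$ lies in a fixed neighbourhood of $x^\infty$. Consider the local iteration with $r\ge0$, or the filter algorithm with $r\ge1$.*

*If some iterate $x_{k_0}$ is sufficiently near $x^\infty$, then $x_{k+1}=\hat x_k$ for all $k\ge k_0$, and these points are strictly feasible. The sequence either stops at $x^\infty$ or converges to it, and*

$$\|e_{k+1}\|\le C\|e_k\|^{\rho_r}\log\frac1{\|e_k\|} \tag{3.11}$$

*for all $k\ge k_0$ with at most one exception. In particular, the Q-order is at least $\rho_r$.*

**Proof** We first consider iterates in a small ball about $x^\infty$, in which Lemmas 1 and 2 apply, as does Lemma 3 if $r\ge1$. There $x_{k+1}=\hat x_k$.

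Put $g_k=\theta_k\delta_k=\delta_k^\rho\Lambda_k$. Then $\delta_k^2+\omega_k=o(g_k)$, because $\rho\le2$ and $\rho<r+2$. By (3.3) and (3.10), $e_{k+1}=-\theta_kd_k+O(v_k)+o(g_k)$. So in a small enough ball

$$\big|\,\|e_{k+1}\|-g_k\big|\le C_1v_k+\tfrac14g_k \tag{3.12}$$

for a constant $C_1$. Call $k$ *tangential* if $C_1v_k\le g_k/4$. For such $k$,

$$\tfrac12g_k\le\|e_{k+1}\|\le\tfrac32g_k. \tag{3.13}$$

Now let $k$ be any index with $\|e_{k+1}\|\ge g_k/2$. By (3.2) and $\rho^2\le r+2$,

$$g_{k+1}\ge\delta_{k+1}^\rho\ge g_k^\rho/C\ge\delta_k^{r+2}\Lambda_k^\rho/C .$$

On the other hand, $v_{k+1}\le C\delta_k^{r+2}\Lambda_k$ by (3.9). Thus $v_{k+1}/g_{k+1}\le C\Lambda_k^{1-\rho}$. Since $\rho>1$, the index $k+1$ is tangential if the ball is small enough.

Let $k^*$ be the first index $k\ge k_0$ with $\|e_{k+1}\|\ge g_k/2$, if there is one. By the last paragraph and (3.13), every later index is tangential. Hence $\|e_{k+1}\|\le\frac32g_k$ for all $k\ne k^*$, which gives (3.11).

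At $k^*$, (3.12) and (3.2) show that the error grows by at most a fixed factor. At every other step it is at least halved. So if $\|e_{k_0}\|$ is small enough, the iterates remain in the ball by induction, and they converge.

q.e.d

The shortening only distributes the progress evenly over the iterations. The increase from $\sqrt2$ to $\sqrt3$ and $2$ comes from the corrections.

For quasi-Newton matrices the natural hypothesis is Powell's condition $\epsilon_k\to0$, with no known rate. An error of unknown size might cancel a prescribed shortening, but it is unlikely to cancel a random one.

**Theorem 2** *Under the standard assumptions, consider the local iteration with $r\ge0$, or the filter algorithm with $r\ge1$. Replace (2.3) by a random $\theta_k$ which, conditionally on the past and on $W_k$, is uniform on $[0,\min\{1,\delta_k^{1/4}\}]$. Then, almost surely on the event that the run is infinite, $x_k\to x^\infty$ and $\epsilon_k\to0$,*

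$$\|e_{k+1}\|/\|e_k\|\to0 .$$

**Proof** Let $B_k$ be the event that $0<\delta_k\le1$ and $\|e_k+(1-\theta_k)d_k\|<\delta_k^{3/2}$. The values of $\theta_k$ for which it occurs lie in an interval of length $2\delta_k^{1/2}$. So its conditional probability is at most $2\delta_k^{1/4}$.

On the event in the theorem, Lemmas 1–3 give, for large $k$, $x_{k+1}=\hat x_k$ and

$$\|e_{k+1}\|\le Cv_k+o(\delta_k),\qquad v_{k+1}\le C\delta_k^2\Lambda_k. \tag{3.14}$$

Hence $\delta_{k+1}=O(\delta_k)$ and $\delta_{k+2}=o(\delta_k)$, so $\sum\delta_k^{1/4}<\infty$. By the conditional Borel–Cantelli lemma, almost surely on this event only finitely many $B_k$ occur.

For large $k$, call $k$ tangential if $v_k\le\delta_k^{1.3}$. In that case the remainder in (3.10) is $O(\delta_k^{1.55})$. Since $B_k$ does not occur, it follows that $\|e_{k+1}\|\ge\frac12\delta_k^{3/2}$.

Conversely, this last inequality gives $\delta_{k+1}^{1.3}\ge\delta_k^{1.95}/C$. By (3.14), $k+1$ is then tangential.

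Thus either all large $k$ are tangential, or $\|e_{k+1}\|<\frac12\delta_k^{3/2}$ for all large $k$. In both cases $\|e_{k+1}\|=o(\delta_k)$, using (3.14) in the first. The result follows from (3.2).

q.e.d

## 4 Optimality of the Order

We now show that $\rho_r$ is a limit imposed by the information itself, even on nondegenerate problems. Inactive constraints play no part and are omitted.

A *problem* is a pair $p=(f,c)$ of $C^3$ functions. A KKT point is a *regular solution* if all $m$ constraints are active there, their gradients are independent, their multipliers are positive, and (A3) holds. The distance $\|p-p'\|_{C^3}$ is the supremum of the norms of the derivatives of $p-p'$ of orders $0$ to $3$. We write $\Pi(x)$ for the orthogonal projector onto the null space of $\nabla c(x)^T$.

**Definition 4.1** An *$r$-method* is a deterministic procedure, with a fixed starting point $x_0$, that has access to the problem only as follows. In iteration $k=0,1,\dots$ it

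1. names a point $x_k$ and receives $f$, $c$, $\nabla f$ and $\nabla c$ at $x_k$;
2. names a vector $\lambda_k$ and receives $\Pi(x_k)\nabla^2\mathcal L(x_k,\lambda_k)\Pi(x_k)$;
3. names $r$ further points, one at a time, and receives $f$ and $c$ at each.

Every choice may depend arbitrarily on all earlier answers. A method that stops, or uses fewer points, is regarded as repeating its last point.

For the rest of this section, fix an $r$-method, a problem $\bar p$ with a regular solution $x^\infty$, and an integer $K\ge1$ such that

$$\min\{m,\,n-m\}>2(r+2)(K+1). \tag{4.1}$$

We first record how the solution responds to perturbations.

**Lemma 4** *There are $\varepsilon_0>0$ and $C$ such that every problem $p$ within $\varepsilon_0$ of $\bar p$ has a regular solution $z(p)$ near $x^\infty$, with $z(\bar p)=x^\infty$ and the following properties. Let $p$ and $p'=p+(\Delta f,\Delta c)$ be two such problems, with solutions $z$ and $z'$.*

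*(i) $\|z'-z\|\le C\big(\|\nabla\Delta f(z)\|+\|\Delta c(z)\|+\|\nabla\Delta c(z)\|\big)$.*

*(ii) If $\Delta c=0$ and $\nabla\Delta f(z)=\xi u$, where $\|u\|=1$ and $\nabla c(z)^Tu=0$, then $|u^T(z'-z)|\ge|\xi|/C$.*

**Proof** Let $\Phi_p(x,\lambda)=(\nabla\mathcal L(x,\lambda),c(x))$. For $\bar p$, its Jacobian $T$ at $(x^\infty,\lambda^\infty)$ is nonsingular. On a small ball about this point, and for small $\varepsilon_0$, the Jacobians of all the $\Phi_p$ are as close to $T$ as we wish. By the contraction principle, after reducing $\varepsilon_0$, each $\Phi_p$ has exactly one zero $(z,\lambda)$ in the ball. This zero gives a regular solution. Moreover

$$(z,\lambda)-(z',\lambda')=\tilde T^{-1}\Phi_{p'}(z,\lambda),$$

where $\tilde T$ is an average of Jacobians of $\Phi_{p'}$. This proves (i).

In (ii) we obtain $u^T(z-z')=\xi\,(u,0)^T\tilde T^{-1}(u,0)$. If the columns of $N$ are an orthonormal basis of the tangent space at $x^\infty$, then

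$$(u,0)^TT^{-1}(u,0)=u^TN(N^THN)^{-1}N^Tu .$$

This is bounded away from zero, since $\|N^Tu\|$ is close to $1$. The same therefore holds with $\tilde T$ in place of $T$.

q.e.d

We divide the run of the method into stages of $s$ iterations, where

$$(s,\nu)=(2,\,r+2)\ \text{ if } r\le1,\qquad (s,\nu)=(1,\,2)\ \text{ if } r\ge2 .$$

Thus $\rho_r=\nu^{1/s}$. Let $Y_0=\{x_0\}$, and let $Y_j$ consist of the points named after $x_{s(j-1)}$, up to and including $x_{sj}$. Each $Y_j$ has at most $s(r+1)$ points. At stage $j$, the points of $Y_i$ are called *recent* if $j-K<i\le j$, and *old* if $i\le j-K$.

The next lemma is the core of the argument. It changes the problem, without altering any answer already given, so that one stage does little more than raise the error to the power $\nu$. For $r\le1$, we first bend the constraints in directions that the method has not seen. We then turn the resulting normal error into a tangential one, using a cross term that reduced Hessians do not detect.

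**Lemma 5** *There are $\bar R>0$ and $C_0$ with the following property. Let $\|p-\bar p\|_{C^3}\le\varepsilon_0/2$ and $0<t\le R\le\bar R$. Suppose that, at stage $j$ of the run on $p$,*

*(a) every old point is at distance at least $3R/4$ from $z(p)$;*

*(b) some affine function $\ell$ with $\|\nabla\ell\|\le1$ vanishes at the recent points and has $\ell(z(p))=t$.*

*Then there is a problem $p^+$ which gives the same answers as $p$, up to and including the reduced Hessian at $x_{sj}$, and satisfies*

$$\|p^+-p\|_{C^3}\le C_0R,\qquad \|z(p^+)-z(p)\|\le t/8 .$$

*Moreover, (b) holds for $p^+$ at stage $j+1$, with $R^{16}t^\nu$ in place of $t$.*

**Proof** Fix a $C^\infty$ function $\chi$ that equals $1$ on the ball of radius $1/4$ about the origin and has compact support in the open ball of radius $1/2$. Write $\chi_{y,a}(x)=\chi((x-y)/a)$. Put

$$\eta=R^4,\qquad \psi=\chi_{z(p),R}.$$

By (a), $\psi$ vanishes near every old point. The constants below do not depend on $p$, $j$, $t$ or $R$, and $\bar R$ is taken sufficiently small in terms of them.

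We make at most three modifications of $p=(f,c)$. Each will have $C^3$ norm $O(R)$ and will move the solution by $O(\eta t)$. Thus Lemma 4 applies throughout, and the current solution stays within $t/8$ of $z(p)$. At the current solution we therefore have $t/2\le\ell\le2t$, and $\psi=1$ nearby. By (a) and (b), its distance from every old or recent point is at least $t/2$.

*Part 1: bending the constraints.* This part is skipped if $r\ge2$, in which case we put $\tilde c=c$.

Set $w_0=\ell$. For $i=1,\dots,r+1$ in turn, let $q_i$ be the $i$th point named after $x_{sj}$ in the run on the current problem. Choose a unit vector $b_i\in\mathbb R^m$ orthogonal to

* the values of the unmodified function $c$ at the recent points and at $q_1,\dots,q_i$;
* the multipliers named at the recent iterates;
* the vectors $b_1,\dots,b_{i-1}$.

There are at most $2K(r+2)+r+2$ conditions, so (4.1) permits this. Define

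$$w_i=b_i^Tc,\qquad \phi_i=\eta\,\psi\,\ell\,w_{i-1},$$

and subtract $\phi_ib_i$ from the current constraint function.

This does not change any answer given before $q_i$ is named. Indeed, $\phi_i$ vanishes near the old points. At recent points $\ell=w_{i-1}=0$, so $\phi_i$ and $\nabla\phi_i$ vanish. The Hessians of the Lagrangian requested there are unchanged, because $b_i$ is orthogonal to the multipliers. Finally, if $i=2$, only values are requested at $q_1$, and $w_1(q_1)=0$.

The modification has $C^3$ norm at most $C\eta R^{-3}=CR$. At the current solution, $\ell$ and $w_{i-1}$ are $O(t)$, so $\phi_i$ and $\nabla\phi_i$ are $O(\eta t)$. By Lemma 4(i), the solution moves by $O(\eta t)$.

Let $\tilde c=c-\sum_i\phi_ib_i$. From now on $z$ denotes the solution of $(f,\tilde c)$, and $\Pi(x)$ refers to $\tilde c$. We have $b_i^T\tilde c=w_i-\phi_i$. Since $\tilde c(z)=0$ and $\Pi(x)\nabla\tilde c(x)=0$, it follows that

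$$w_i(z)=\eta^i\ell(z)^{i+1},\qquad \Pi(x)\nabla w_i(x)=\Pi(x)\nabla\phi_i(x),\qquad 1\le i\le r+1. \tag{4.2}$$

*Part 2: a function that the method does not detect.* Consider the run on $(f,\tilde c)$. We construct a $C^3$ function $G$, vanishing near the old points, such that

**(G1)** $G(x_k)=0$ and $\Pi(x_k)\nabla G(x_k)=0$ for all $k<s(j+1)$;

**(G2)** $\eta^2t^\nu/C\le|G(z)|\le Ct$;

**(G3)** the function $x\mapsto G(x)\,u^T(x-z)$ has $C^3$ norm at most $CR^{-3}$ for every unit vector $u$.

Put $D=\eta t^{\nu/2}$, so that $D<t/8$. If $r\le1$, write $x'=x_{2j+1}=q_{r+1}$.

*Case 1: either $r\ge2$, or $r\le1$ and $\|x'-z\|\ge D$.* Take $G=D^2\chi_{z,D}$. It vanishes near the old points and near all the points in (G1), and $G(z)=\eta^2t^\nu$. The derivatives of order $l\le3$ of the function in (G3) are $O(D^{3-l})$.

*Case 2: $r\le1$ and $\|x'-z\|<D$.* Take

$$G(x)=\psi(x)\,w_{r+1}(x)-\chi_{z,t}(x)\,a^T(x-x'),\qquad a=\Pi(x')\nabla w_{r+1}(x').$$

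The second term vanishes near the old and recent points. At a recent iterate, $w_{r+1}=0$ and $\nabla\phi_{r+1}=0$, so (G1) follows from (4.2). Near $x'$ both cutoff functions equal $1$. Hence $G(x')=w_{r+1}(x')=0$ and $\Pi(x')\nabla G(x')=a-a=0$. This proves (G1).

To estimate $a$, note that $|\ell(x')|\le2t$. By (4.2), at the point $x'$,

$$\Pi\nabla w_i=\eta\,\big(w_{i-1}\Pi\nabla\ell+\ell\,\Pi\nabla w_{i-1}\big).$$

For $i=1$ this has norm at most $4\eta t$. If $r=1$, then $|w_1(x')|\le|w_1(z)|+CD\le C\eta t^{3/2}$, so for $i=2$ the norm is at most $C\eta^2t^{3/2}$. In both cases

$$\|a\|\le C\eta^{r+1}t^{\nu/2},\qquad |a^T(z-x')|\le C\eta^{r+2}t^\nu .$$

By (4.2), $w_{r+1}(z)=\eta^{r+1}\ell(z)^\nu$. This dominates $a^T(z-x')$ because $\eta$ is small, and (G2) follows.

In (G3), the first term of $G$ contributes $O(R^{-3})$. The second contributes $O(\|a\|t^{2-l})$ to the derivatives of order $l\le3$, and this is bounded since $\|a\|\le Ct$.

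*Part 3: moving the solution.* Continue the run on $(f,\tilde c)$ until $x_{s(j+1)}$ is named. This determines $Y_{j+1}$. By (4.1), there is a unit vector $u$ with $\nabla\tilde c(z)^Tu=0$ such that

$$\ell'(x)=u^T(x-z)$$

vanishes at the recent points and on $Y_{j+1}$. Define

$$p^+=(f+\eta\,G\ell',\ \tilde c).$$

The added term vanishes near the old points, and its value is zero at all the other points named so far. At the remaining iterates $x_k$ with $k<s(j+1)$ we have $G=\ell'=0$. There its gradient is zero and its Hessian is

$$\eta\,\big(u\nabla G^T+\nabla G\,u^T\big).$$

By (G1), this matrix vanishes when projected on both sides. So no answer given before $x_{s(j+1)}$ is named has changed, and the run on $p^+$ produces the same set $Y_{j+1}$.

By (G3) the added term has $C^3$ norm $O(R)$, and its gradient at $z$ is $\eta G(z)u$. By Lemma 4 and (G2), the solution moves by $O(\eta t)$, and

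$$|\ell'(z(p^+))|\ge\eta^3t^\nu/C\ge\eta^4t^\nu=R^{16}t^\nu .$$

A multiple of $\ell'$, by a factor of modulus at most $1$, therefore satisfies (b) at stage $j+1$.

q.e.d

Repeating this construction produces a single problem on which the bound holds at every iteration.

**Theorem 3** *Let $\bar p$ be a $C^3$ problem with a regular solution, and let (4.1) hold. For every $r$-method and every $\varepsilon\in(0,\varepsilon_0/2)$, there are a $C^3$ problem $p$ with $\|p-\bar p\|_{C^3}\le\varepsilon$ and a constant $A$ such that the iterates of the method on $p$ satisfy*

$$\|x_k-z(p)\|\ge\exp\!\Big(-A\,\big(\rho_r+2^{4-K}\big)^k\Big)\qquad\text{for all } k\ge0 .$$

**Proof** By Lemma 4(ii), we can choose $p_0$ within $\varepsilon/2$ of $\bar p$ with $z(p_0)\ne x_0$. Choose $t_0>0$ such that

$$t_0\le\min\{\tfrac12,\ \bar R,\ \|z(p_0)-x_0\|\},\qquad C_0(K+2)t_0\le\varepsilon/2 .$$

Put $t_{-K}=\dots=t_{-1}=t_0$, and

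$$t_{j+1}=t_{j-K}^{16}\,t_j^\nu,\qquad j\ge0 .$$

Then $t_{j+1}\le t_j/2$ for $j\ge0$, and $\sum_{j\ge0}t_{j-K}\le(K+2)t_0$.

We define $p_{j+1}=p_j^+$ by applying Lemma 5 at stage $j$, with $t=t_j$ and $R=t_{j-K}$. The hypotheses hold by induction. All the problems stay within $\varepsilon$ of $\bar p$. Condition (b) holds at stage $0$ by the choice of $t_0$, and afterwards by the lemma. For (a), condition (b) at stage $i$ gives $\operatorname{dist}(z(p_i),Y_i)\ge t_i$. The later movements of the solution total at most $\sum_{l\ge i}t_l/8\le t_i/4$. Hence

$$\operatorname{dist}(z(p_j),Y_i)\ge\tfrac34t_i,\qquad i\le j. \tag{4.3}$$

This implies (a), since $t_i\ge t_{j-K}$ for $i\le j-K$.

The problems $p_j$ converge in $C^3$ to a problem $p$, and $z(p_j)\to z(p)$. Each answer to the method is unchanged from some stage onwards. So the run on $p$ produces the same sets $Y_i$, and (4.3) holds with $z(p)$ in place of $z(p_j)$.

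Finally, the numbers $a_j=\log(1/t_j)$ satisfy $a_{j+1}=\nu a_j+16a_{j-K}$. By induction, $a_j\le a_0\zeta^{j+K}$ with $\zeta=\nu+16\nu^{-K}$. Since $x_k\in Y_{\lceil k/s\rceil}$ and $\zeta^{1/s}\le\rho_r+2^{4-K}$, the theorem follows.

q.e.d

**Remark** For $r\ge2$, the proof leaves $c$ unchanged, and each change in $f$ vanishes near all the iterates already answered. The bound then holds even for methods that know $c$ completely and receive every derivative of $f$ up to order three at each $x_k$.

Call an order *attainable at $\bar p$* if some $r$-method converges to $z(p)$ with at least that order for every $p$ in some $C^3$ neighbourhood of $\bar p$.

**Corollary 1** *Let $\bar p$ be a $C^3$ problem with a regular solution, and let (4.1) hold. Then the Q-order $\rho_r$ is attainable at $\bar p$, and no R-order greater than $\rho_r+2^{4-K}$ is attainable.*

**Proof** The local iteration with the matrices (3.8), started at $x^\infty$, is an $r$-method. At a regular solution, the radius in Theorem 1 depends only on $r$ and the dimensions, on bounds for the derivatives up to order three, and on positive lower bounds for the multipliers, the singular values of the Jacobian and the eigenvalues of the reduced Hessian. These bounds are uniform near $\bar p$, and $z(p)\to x^\infty$ as $p\to\bar p$. This proves the first claim. The second follows from Theorem 3.

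q.e.d

## 5 Conclusion

For $C^3$ problems, the best order that deterministic reduced Hessian methods can guarantee in all dimensions is $\sqrt2$ with no extra function evaluation, $\sqrt3$ with one, and $2$ with two or more. Under (A1)–(A4), with reduced Hessians accurate to the order of the error, each is attained as a one-step Q-order without strict complementarity. With at least one correction, the steps are accepted by a filter built on the original objective function. Second order corrections thus have a role beyond the Maratos effect: as far as order is concerned, two of them replace the missing blocks of the Hessian.

The results are asymptotic, and we have not tested the algorithm numerically. The lower bound does not cover randomized methods or classes of smoother problems, since its perturbations are controlled only up to third derivatives. The exact optimal order in a fixed small dimension also remains open.
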